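# Nelder–Mead Moves with a Random Coefficient: Linear Convergence on Every Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a variant of the Nelder–Mead method whose step coefficient is random, and prove that it minimizes convex functions in polynomial time. The Nelder–Mead method is popular for derivative-free optimization because it needs only comparisons and adapts its simplex to the objective. However, the simplex can collapse, and the method can fail on a smooth strictly convex function of two variables. Existing convergent variants restrict the shape of the simplex, and their guarantees require smoothness. Our variant moves a vertex only along its Nelder–Mead line, uses only comparisons, and never inspects the shape of the simplex. We show that it converges linearly, with high probability, on every convex function with bounded sublevel sets, in every dimension $d\ge2$ and from every non-degenerate initial simplex. The function may be non-smooth and may encode constraints. Relative accuracy $\varepsilon$ requires $\widetilde O(d^{12}\Lambda+d^{18}\log(1/\varepsilon))$ evaluations, where $\Lambda$ is the logarithm of the volume ratio of the initial sublevel set to the initial simplex. The proof identifies a stationary distribution of the simplex, and bounds a hitting time through a transport that expands this distribution.

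## 1 Introduction

The simplex method of Nelder & Mead (1965) is among the most widely used algorithms for optimization without gradients, including the tuning of models and hyperparameters. It maintains $d+1$ points in $\mathbb R^d$ and repeatedly moves one of them along the line through the centroid of the others. Two features make it attractive: (i) it needs only the ranking of the objective values, and (ii) it is affine invariant and deforms its simplex freely, so it can adapt to a badly scaled objective.

Its convergence has been studied for decades, but the positive results are limited (Wright, 2012; Larson et al., 2019). Lagarias et al. (1998) proved convergence for strictly convex functions of one variable. McKinnon (1998) constructed smooth strictly convex functions of two variables on which the simplex flattens and converges to a non-stationary point. Lagarias et al. (2012) proved convergence in two dimensions, for functions with a positive definite Hessian, after removing the expansion step.

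In general dimension, guarantees have been obtained by preventing the simplex from flattening. One approach freezes its shape (Torczon, 1991; Cao et al., 2025). Another monitors its Euclidean geometry or its rate of decrease, and intervenes when a test fails (Tseng, 1999; Kelley, 1999; Price et al., 2002). These guarantees concern smooth functions. Both approaches also limit feature (ii), since a flat simplex is exactly what a flat sublevel set calls for. We therefore ask the following question:

> *Can a method that uses only Nelder–Mead moves and comparisons, with no control of the shape of the simplex, minimize every convex function, and can its rate be independent of the conditioning?*

### 1.1 Our Contribution

We answer both parts positively. Our method, *random-coefficient Nelder–Mead* (RNM), picks a random vertex and moves it along its Nelder–Mead line with a random coefficient. The move is accepted if the new value does not exceed a threshold, which is the worst value of an earlier simplex.

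We prove the following results for convex objectives, without smoothness or strong convexity. (i) At a fixed threshold, the simplex has an explicit stationary distribution and does not collapse. (ii) From any non-degenerate simplex, however flat, it recovers a volume comparable to that of the sublevel set, up to a factor depending only on $d$. (iii) The optimality gap of all vertices decreases linearly. Up to logarithmic factors, the conditioning affects only an additive initial cost. To our knowledge, no simplex-type direct search was previously known to converge on all such functions, even without a rate.

The main technical difficulty is that the moves are degenerate. They provide $d+1$ directions in a state space of dimension $d(d+1)$, and any outward move may be blocked by the boundary of the sublevel set. We recover the missing directions through an exact identity that involves only inward moves.

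The result concerns RNM, and makes no claim about the original deterministic method. The exponent of $d$ is large, and we have not optimized it.

### 1.2 Related Work

The closest quantitative result is that of Cao et al. (2025). They give worst-case bounds for a method that reflects and shrinks a regular simplex, assuming a smooth objective. Directional direct search has linear rates for smooth strongly convex functions, which degrade with the condition number (Konečný & Richtárik, 2014; Dzahini et al., 2024). The comparison-based methods of Jamieson et al. (2012) and Saha et al. (2021) also assume smoothness. Randomized Nelder–Mead methods have been proposed on empirical grounds, with thermal noise in the values (Press & Teukolsky, 1991) or a perturbed centroid (Fajfar et al., 2019).

Outside direct search, general convex functions can be minimized from evaluations by random walks (Bertsimas & Vempala, 2004; Kalai & Vempala, 2006) and by cutting planes (Lee et al., 2018). These methods explicitly estimate a covariance matrix or a separating hyperplane. Their query complexities are much smaller than ours, down to $\widetilde O(d^2)$. Our purpose is to show that the Nelder–Mead moves alone suffice.

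Our design and proof use several known ideas. Scaling one point about another by a random factor, with a law that gives detailed balance, is the stretch move of Goodman & Weare (2010). Collapse is also the central obstacle in the ergodicity theorem of Tan & Chen (2026) for ensemble Langevin dynamics. We use path comparison as in Diaconis & Saloff-Coste (1993), and the accessibility argument of Krener (1974). Bounding a hitting time through a measure-expanding vector field follows Zhang et al. (2017). The fact that a large barycentric coordinate indicates a volume-increasing move underlies the barycentric spanners of Awerbuch & Kleinberg (2004).

### 1.3 Notation

We assume $d\ge2$ and set $N=d+1$, $n=dN$ and $[N]=\{1,\dots,N\}$. A simplex is a matrix $X\in\mathbb R^{N\times d}$ whose rows $x_1,\dots,x_N$ are its vertices. Its volume is $v(X)$, and it is non-degenerate if $v(X)>0$. In that case, $\lambda^X(y)\in\mathbb R^N$ denotes the barycentric coordinates of $y\in\mathbb R^d$. The centroid of the face opposite $x_i$ is $c_i=d^{-1}\sum_{j\ne i}x_j$. For a set $S$, $|S|$ is its Lebesgue measure and $1_S$ is its indicator. The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

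## 2 Preliminary

### 2.1 Problem Setup: Convex Minimization by Comparisons

We minimize a convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The value $+\infty$ marks infeasible points. An example is an empirical hinge risk under a convex constraint. The algorithm may only ask whether $f(y)\le f(y')$, and we count each point submitted to $f$ as one evaluation. We write

$$F(X)=\max_{i\in[N]}f(x_i),\qquad K_T=\{y\in\mathbb R^d:f(y)\le T\}.$$

### 2.2 Nelder–Mead Moves

A *Nelder–Mead move* of vertex $i$ with coefficient $z\ne0$ is the update

$$x_i\leftarrow c_i+z\,(x_i-c_i).\tag{1}$$

The classical method applies (1) to the worst vertex, with $z=-1$ (reflection), $z=-2$ (expansion) or $z=\pm1/2$ (contraction). It also has a shrink step, which we do not use.

We write (1) as $X\leftarrow A_i(z)X$. The $N\times N$ matrix $A_i(z)$ satisfies

$$A_i(z)\mathbf 1=\mathbf 1,\qquad \det A_i(z)=z,\qquad A_i(z)A_i(z')=A_i(zz').$$

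For $a\in[0,1)$, we call $A_i(1-a)$ a *contraction of vertex $i$ by the fraction $a$*. A contraction keeps the vertex inside the old simplex.

## 3 Our Nelder–Mead Variant: RNM

We first define the random coefficient. Set $\gamma=6d$. Let $q$ be any probability density supported in $[-\gamma\log2,\gamma\log2]$ such that

$$q(\xi)=e^{\xi}q(-\xi),\qquad q\le1,\qquad q\ge1/8\ \text{ on }[-1,0].\tag{2}$$

For example, $q(\xi)\propto e^{\xi/2}$ on $[-1,1]$ satisfies (2). We draw

$$z=\pm\, e^{\xi/\gamma},\qquad \xi\sim q,\tag{3}$$

with an independent uniform sign. Hence $1/2\le|z|\le2$, as for the classical coefficients.

RNM runs in epochs, and the threshold is fixed within each epoch.

> **Algorithm 1** Random-coefficient Nelder–Mead (RNM)
>
> Input: a simplex $X^{(0)}$ and integers $m_1,\dots,m_L$. Set $T_0=F(X^{(0)})$.
>
> For $k=1,\dots,L$:
> 1. Set $X_0=X^{(k-1)}$.
> 2. For $t=1,\dots,2m_k$:
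>    - Draw $i$ uniformly from $[N]$, and draw $z$ as in (3).
>    - Compute $y=c_i+z(x_i-c_i)$ from $X_{t-1}$.
>    - If $f(y)\le T_{k-1}$, obtain $X_t$ by replacing $x_i$ with $y$. Otherwise set $X_t=X_{t-1}$.
> 3. Let $X^{(k)}$ minimize $F(X_t)$ over $m_k\le t\le2m_k$, and set $T_k=F(X^{(k)})$.
>
> Return $X^{(L)}$.

**Remark 1 (Invariance).** The threshold is the value of a stored point, so RNM uses only comparisons. It is unchanged when $f$ is composed with a strictly increasing function, and it commutes with invertible affine maps of $\mathbb R^d$.

**Remark 2 (Role of the random coefficient).** The first condition in (2) proposes an enlargement more often than the reduction that undoes it. The simplex therefore tends to fill the sublevel set. The fixed threshold gives it time to do so, because a vertex may become worse within an epoch.

## 4 Convergence Theory for RNM

We first describe a single epoch, and then derive the convergence of the whole algorithm.

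### 4.1 Stationary Distribution and Behavior at a Fixed Threshold

#### 4.1.1 Assumption

**Assumption 1 (Objective and initialization).** The function $f$ is convex and lower semicontinuous. The simplex $X^{(0)}$ is non-degenerate, $T_0<\infty$, and $K_{T_0}$ is bounded.

Under this assumption, $f$ has a minimizer $x^*$, and we set $f^*=f(x^*)$. McKinnon's examples satisfy the assumption. The only quantity through which the problem enters our running time is

$$\Lambda=\log\big(|K_{T_0}|/v(X^{(0)})\big).$$

If $K_{T_0}$ lies in a ball of radius $R$ and $X^{(0)}$ contains a ball of radius $R'$, then $\Lambda\le d\log(R/R')$.

#### 4.1.2 Statement

Fix $T\le T_0$ such that $K=K_T$ has non-empty interior. Let $\Omega$ be the set of non-degenerate simplices with all vertices in $K$. Step 2 of Algorithm 1, with threshold $T$, is a Markov chain $(X_t)$ on $\Omega$. We call it the *inner chain* and denote its transition operator by $P$.

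We define the *volume deficit* $r$ and a measure $\nu$ on $\Omega$ by

$$r(X)=\log\frac{|K|}{v(X)}\ge0,\qquad \nu(dX)=|K|^{-N}e^{-5d\,r(X)}\,dX.\tag{4}$$

Thus $\nu(\Omega)\le1$, and the density of $\nu$ is proportional to $v(X)^{5d}$.

**Proposition 1 (Stationary distribution).** *The inner chain is reversible with respect to $\nu$. In particular, $\nu/\nu(\Omega)$ is a stationary distribution.*

Set $\beta=1/(100d^2)$. We consider the simplices that improve on the threshold and also have a large volume:

$$G=\big\{X\in\Omega:\ F(X)-f^*\le(1-\beta)(T-f^*),\ \ r(X)\le d\log(5N)\big\}.\tag{5}$$

**Theorem 2 (No collapse and fast improvement).** *Suppose Assumption 1 holds. Let $s\ge d^2$ and $W=d^2s\log d$. There is an absolute constant $C_1$ such that the following hold for every starting simplex $X_0\in\Omega$.*

*(i) For every $t\ge0$, we have $\Pr\big(r(X_t)>2r(X_0)+C_1W\big)\le3e^{-s}$.*

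*(ii) For every $t\ge C_1d^{12}(r(X_0)+W)$, we have $\Pr(X_0,\dots,X_t\notin G)\le3e^{-s}$.*

The bound in (i) does not deteriorate with time. The time in (ii) is only logarithmic in the inverse of the initial volume. Neither statement asserts that the chain mixes, and we will not need mixing.

### 4.2 Global Convergence

**Theorem 3 (Linear convergence of RNM).** *Suppose Assumption 1 holds. Let $s\ge d^2$ and $W=d^2s\log d$. There is an absolute constant $C_2$ such that, if*

$$m_1\ge C_2d^{12}(\Lambda+W)\quad\text{and}\quad m_k\ge C_2d^{12}W\ \text{ for }k\ge2,$$

*then with probability at least $1-6e^{-s}\sum_{k=1}^Lm_k$,*

$$T_k-f^*\le\Big(1-\frac1{100d^2}\Big)^k(T_0-f^*)\qquad\text{for all }k\le L.$$

*In particular, let $\varepsilon,\delta\in(0,1/2)$. With a suitable $s=O\big(d^2+\log\frac{(1+\Lambda)\log(1/\varepsilon)}{\delta}\big)$, RNM uses*

$$O\big(d^{12}\Lambda+d^{16}s\,\log d\,\log(1/\varepsilon)\big)$$

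*evaluations, and with probability at least $1-\delta$ every returned vertex satisfies $f(x_i)-f^*\le\varepsilon(T_0-f^*)$.*

The first term is the cost of adapting the initial simplex to the objective, and it is paid once. The second term is the cost of the descent. It involves no Lipschitz constant or curvature, and depends on $\Lambda$ only through $\log(1+\Lambda)$.

**Remark 3 (Required prior knowledge).** Any upper bound on $\Lambda$ may replace $\Lambda$ in Theorem 3. No other information about $f$ is needed to set the parameters.

## 5 Proof Outline

### 5.1 Overview

Theorem 3 follows by applying Theorem 2 to each epoch. We prove Theorem 2 in three steps. (I) We show that Nelder–Mead moves control every small feasible displacement of a vertex (Theorem 4). (II) Using such displacements, we show that the chain cannot stay outside $G$ for long when its law has a bounded density (Theorem 5). (III) We show that the random coefficients create such a density from a deterministic start (Theorem 6).

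From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$, and functions in $L^2(\nu)$ are Borel functions defined on all of $\Omega$. Let $P_i$ be the transition operator conditional on choosing vertex $i$. We use the Dirichlet forms

$$\mathcal E_i(\phi)=\langle\phi,(I-P_i)\phi\rangle,\qquad \mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle=\frac1N\sum_{i=1}^N\mathcal E_i(\phi).$$

### 5.2 From Nelder–Mead Moves to Arbitrary Directions

For $X,\tilde X\in\Omega$, we call $\tilde X$ an *$i$-neighbor* of $X$ if the two differ only in vertex $i$ and

$$\sum_{j\ne i}\big|\lambda_j^X(\tilde x_i)\big|\le\frac1{24d^2}.$$

**Theorem 4 (Comparison).** *For every $\phi\in L^2(\nu)$, there are functions $H_1,\dots,H_N:\Omega\to[0,\infty]$ with $\sum_i\|H_i\|^2\le Cd^7\mathcal E(\phi)$ such that*

$$|\phi(X)-\phi(\tilde X)|\le2H_i(X)+2H_i(\tilde X)$$

*whenever $\tilde X$ is an $i$-neighbor of $X$.*

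The proof uses only moves into the current simplex. It therefore applies even when every vertex sits at a corner of $K$.

### 5.3 Transport to the Improving Set

**Theorem 5 (Dirichlet inequality).** *Every $\phi\in L^2(\nu)$ that vanishes on $G$ satisfies $\|\phi\|^2\le Cd^{11}\mathcal E(\phi)$.*

There are two cases. If some point of $K$ has a large barycentric coordinate, we move the corresponding vertex toward that point, and this motion expands $\nu$. Otherwise the simplex is comparable to $K$, and a short motion of all vertices toward $x^*$ reaches $G$.

### 5.4 Smoothing by the Random Coefficients

**Theorem 6 (Density bound).** *Let $s\ge d^2$, $W=d^2s\log d$ and $t_0=\lceil200ds\rceil$. For every $X_0\in\Omega$, there is an event $\mathcal A$, determined by the first $t_0$ steps, such that $\Pr(\mathcal A^c)\le2e^{-s}$ and*

$$\Pr(\mathcal A,\ X_{t_0}\in S)\le\exp\big(7d\,(r(X_0)+CW)\big)\,\nu(S)$$

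*for every Borel set $S\subset\Omega$.*

Given the pattern of acceptances, the simplex is a polynomial in the coefficients. We show that a Jacobian determinant of this polynomial map is rarely small.

## 6 Conclusion

We showed that Nelder–Mead moves with a random coefficient minimize every convex function with bounded sublevel sets at a linear rate, using only comparisons. The law of the coefficient prevents collapse, so no geometric safeguard is needed. Two questions remain open. One is the true dependence on the dimension. The other is whether a similar guarantee is possible when only the worst vertex may move, since our argument relies on the reversibility obtained by moving all vertices.

## A Proof of Proposition 1

Let $\bar\nu(dX)=v(X)^{5d}dX$ on $\mathbb R^{N\times d}$, so that $\nu$ is a constant multiple of $1_\Omega\bar\nu$. Let $M$ be invertible with $M\mathbf 1=\mathbf 1$. Since $v(X)=|\det[X\ \mathbf 1]|/d!$, we have $v(MX)=|\det M|\,v(X)$. The map $X\mapsto MX$ has Jacobian $|\det M|^d$. Hence, for $\psi\ge0$,

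$$\int\psi(MX)\,\bar\nu(dX)=|\det M|^{-\gamma}\int\psi\,d\bar\nu.\tag{6}$$

Fix $i$ and the sign in (3). For bounded functions $\phi,\psi$ that vanish outside $\Omega$, the accepted moves contribute to $\langle\phi,P_i\psi\rangle$ a constant multiple of

$$\iint\phi(X)\,\psi\big(A_i(\pm e^{\xi/\gamma})X\big)\,\bar\nu(dX)\,q(\xi)\,d\xi.$$

By (6), the substitution $Y=A_i(\pm e^{\xi/\gamma})X$ produces the factor $e^{-\xi}$. We have $e^{-\xi}q(\xi)=q(-\xi)$ and $A_i(z)^{-1}=A_i(1/z)$. Replacing $\xi$ by $-\xi$ therefore shows that the integral is symmetric in $\phi$ and $\psi$. The rejected moves contribute a multiplication operator, which is also symmetric. Thus each $P_i$ is reversible, and so is $P$. ∎

## B Proof of Theorem 2

Let $\mathcal A$ and $t_0$ be as in Theorem 6, and write $r_0=r(X_0)$. The measure $\Pr(\mathcal A,X_{t_0}\in\cdot)$ has a density $\rho$ with respect to $\nu$, and

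$$\rho\le\bar\rho:=\exp\big(7d(r_0+CW)\big).$$

We first prove (i). Each step changes $r$ by at most $\log2$, and $t_0\le CW$. For large $C_1$, the event in (i) is therefore empty when $t<t_0$. For $t\ge t_0$, the invariance of $\nu$ and (4) give

$$\Pr\big(\mathcal A,\ r(X_t)>2r_0+C_1W\big)\le\bar\rho\,\exp\big(-5d(2r_0+C_1W)\big)\le e^{-s},$$

again for large $C_1$. Adding $\Pr(\mathcal A^c)\le2e^{-s}$ proves (i).

For (ii), consider $Q=1_{G^c}P1_{G^c}$. This operator is self-adjoint and has a non-negative kernel. Applying Theorem 5 to $1_{G^c}|\phi|$ gives

$$|\langle\phi,Q\phi\rangle|\le\langle|\phi|,Q|\phi|\rangle\le(1-cd^{-11})\|\phi\|^2.$$

Hence the operator norm of $Q$ is at most $1-cd^{-11}$. Since $\nu(\Omega)\le1$, for $t>t_0$ we obtain

$$\Pr(\mathcal A,\ X_{t_0},\dots,X_t\notin G)=\langle\rho,Q^{t-t_0}1\rangle\le\bar\rho\,\exp\big(-cd^{-11}(t-t_0)\big).$$

The right-hand side is at most $e^{-s}$ when $t\ge C_1d^{12}(r_0+W)$ and $C_1$ is large. Adding $\Pr(\mathcal A^c)$ proves (ii). ∎

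## C Proof of Theorem 3

Set $\bar r=2d\log(5N)+C_1W$, so that $\bar r\le CW$. We call epoch $k$ *successful* if

$$T_k-f^*\le(1-\beta)(T_{k-1}-f^*)\quad\text{and}\quad\log\big(|K_{T_k}|/v(X^{(k)})\big)\le\bar r.$$

Condition on any history in which all earlier epochs are successful. Epoch $k$ then starts with deficit $\Lambda$ if $k=1$, and with deficit at most $\bar r$ otherwise. For large $C_2$, Theorem 2 gives three estimates.

1. By (ii), the chain visits $G$ by time $m_k$, except with probability $3e^{-s}$.
2. Apply the strong Markov property at the first such visit, and then (i). We get $r(X_t)\le\bar r$ for all $m_k\le t\le2m_k$, except with additional probability $3(m_k+1)e^{-s}$.
3. Apply the Markov property at time $m_k$ on the event $r(X_{m_k})\le\bar r$, and then (ii). The chain visits $G$ at some time in $[m_k,2m_k]$, except with additional probability $3e^{-s}$.

Outside these exceptions, the selection in Step 3 of Algorithm 1 gives the first condition of success. The selected simplex has deficit at most $\bar r$ with respect to $K_{T_{k-1}}$. Since $K_{T_k}\subset K_{T_{k-1}}$, the second condition also holds. The epoch thus fails with probability at most $3(m_k+3)e^{-s}\le6m_ke^{-s}$. Summing over $k$ proves the first claim.

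For the second claim, take $L=\lceil100d^2\log(1/\varepsilon)\rceil$ and the smallest admissible $m_k$. The number of evaluations is $N+2\sum_km_k$, which has the stated order. The failure probability is at most

$$Cd^{17}(1+\Lambda)\log(1/\varepsilon)\,se^{-s}.$$

This is at most $\delta$ when $s$ is a large constant multiple of $d^2+\log\frac{(1+\Lambda)\log(1/\varepsilon)}{\delta}$. ∎

## D Proof of Theorem 4

Fix $\phi$, and abbreviate $\mathcal E_i=\mathcal E_i(\phi)$ and $\mathcal E=\mathcal E(\phi)$. An invertible row-stochastic matrix $M$ maps $\Omega$ into $\Omega$, because $K$ is convex. For such a matrix, we define

$$\Delta(M)=\|\phi(M\,\cdot)-\phi\|.$$

By (6), $\|\psi(M\,\cdot)\|\le|\det M|^{-\gamma/2}\|\psi\|$ for every $\psi$. Let $M'$ be another such matrix, and take $\psi=\phi(M'\,\cdot)-\phi$. The triangle inequality gives

$$\big|\Delta(M'M)-\Delta(M)\big|\le|\det M|^{-\gamma/2}\,\Delta(M').\tag{7}$$

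We use (7) in both directions, to compose moves and to cancel them.

### D.1 Contractions toward the centroid

**Lemma 7.** *For $0\le a\le1/(4\gamma)$, we have $\Delta(A_i(1-a))\le C\sqrt{\mathcal E_i}$.*

*Proof.* Write $g(u)=\Delta(A_i(e^{-u/\gamma}))$. Contractions are always accepted, so (2) gives

$$\mathcal E_i=\frac12\iint(\phi(Y)-\phi(X))^2P_i(X,dY)\,\nu(dX)\ge\frac1{32}\int_0^1g(u)^2du.$$

We have $1-a=e^{-u/\gamma}$ for some $u\in[0,1/2]$. By (7), $g(u)\le g(u+u')+e^{1/4}g(u')$ for every $u'\ge0$. Averaging over $u'\in[0,1/2]$ and applying the Cauchy–Schwarz inequality proves the claim. ∎

### D.2 Contractions along an edge

Let $B_{ij}(\tau)$ be the matrix of the update $x_i\leftarrow x_i+\tau(x_j-x_i)$. The algorithm does not have this move. Set $h=1/(16\gamma)$ and $\tau_0=h^3/(16d)$.

**Lemma 8.** *Let $i\ne j$ and $0\le\tau\le\tau_0$. There are $a_0,a,b,b_1,b_2\in[0,3h]$ such that*

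$$A_i(1-h)\,A_j(1-b)\,A_i(1-a_0)\,B_{ij}(\tau)=A_j(1-b_2)\,A_i(1-a)\,A_j(1-b_1).\tag{8}$$

*Consequently, $\Delta(B_{ij}(\tau))\le C(\sqrt{\mathcal E_i}+\sqrt{\mathcal E_j})$.*

*Proof.* We apply both sides of (8) to an arbitrary simplex. Put $\kappa=1/d$, and let $U=x_i-c_i$ and $V=x_j-c_j$ in that simplex. Then $x_j-x_i=(V-U)/(1+\kappa)$. Displacing $x_i$ by a vector $w$ adds $w$ to $x_i-c_i$ and adds $-\kappa w$ to $x_j-c_j$. The same holds with $i$ and $j$ exchanged.

Consider the left-hand side. Let $\tau'=\tau/(1+\kappa)$ and choose $a_0=(h-\tau')/(1-\tau')\in[0,h]$. The first two moves together displace $x_i$ by $-hU+\zeta V$, where $\zeta=\tau'(1-a_0)\in[0,\tau_0]$. After the remaining two moves, the total displacements are

$$\begin{aligned}x_i:&\quad-(2h-h^2+\kappa^2h^2b)\,U-\big(\kappa hb(1-\kappa\zeta)-(1-h)\zeta\big)V,\\ x_j:&\quad-\kappa hb\,U-b(1-\kappa\zeta)\,V.\end{aligned}$$

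On the right-hand side, the total displacements are

$$\begin{aligned}x_i:&\quad-a\,U-\kappa ab_1V,\\ x_j:&\quad-\kappa ab_2\,U-\big(b_1+b_2-b_1b_2(1-\kappa^2a)\big)V.\end{aligned}$$

For $b\in[h,3h]$, we match the first three coefficients by setting

$$a=2h-h^2+\kappa^2h^2b,\qquad b_2=\frac{hb}a,\qquad b_1=b_2-\omega,\qquad\omega=\frac\zeta a\Big(\kappa hb+\frac{1-h}\kappa\Big).$$

Here $a\in[2h-h^2,2h]$, $b_2\in[h/2,3h]$ and $0\le\omega\le\zeta/(\kappa h)\le h^2/16$. Hence all the fractions lie in $[0,3h]$.

The fourth coefficient matches if and only if

$$\Psi(b):=b_1+b_2-b_1b_2(1-\kappa^2a)-b(1-\kappa\zeta)$$

vanishes. Substituting the definitions gives

$$\Psi(b)=\frac{bh^2(a-b)}{a^2}-\omega\big(1-b_2(1-\kappa^2a)\big)+\kappa\zeta b.$$

The last two terms have total absolute value at most $h^2/8$. The first term is at least $h^2(1-h)/4$ at $b=h$, and at most $-3h^2/4$ at $b=3h$. By continuity, $\Psi$ has a zero in $[h,3h]$. This proves (8).

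Write (8) as $M'B_{ij}(\tau)=M''$. By (7),

$$\Delta(B_{ij}(\tau))\le\Delta(M'')+(1-\tau)^{-\gamma/2}\Delta(M').$$

Each of $M'$ and $M''$ is a product of three contractions with fractions at most $3h\le1/(4\gamma)$. All determinant factors that arise from (7) are therefore bounded by an absolute constant, and Lemma 7 completes the proof. ∎

### D.3 Arbitrary small displacements

Set $\eta=1/(d\gamma)=1/(6d^2)$ and $\Theta=[0,\eta]^d$. For $\theta=(\theta_j)_{j\ne i}\in\Theta$, let $R_i(\theta)$ be the matrix of the update

$$x_i\leftarrow\frac{x_i+\sum_{j\ne i}\theta_jx_j}{1+\sum_{j\ne i}\theta_j}.$$

Adding the terms one at a time expresses $R_i(\theta)$ as a product of $d$ edge contractions, one for each $j\ne i$, with fractions at most $\eta$. Each of these is a product of $\lceil2\eta/\tau_0\rceil\le Cd^2$ contractions along the same edge, with fractions at most $\tau_0$. Every partial product has determinant at least $\det R_i(\theta)\ge(1+1/\gamma)^{-1}$. Hence (7) and Lemma 8 give

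$$\Delta(R_i(\theta))\le Cd^2\sum_{j\ne i}\big(\sqrt{\mathcal E_i}+\sqrt{\mathcal E_j}\big)\le Cd^3\big(\sqrt{\mathcal E_i}+\sqrt{\mathcal E}\big).\tag{9}$$

We define

$$H_i(X)^2=\frac1{|\Theta|}\int_\Theta\big(\phi(R_i(\theta)X)-\phi(X)\big)^2d\theta.$$

Fubini's theorem and (9) give $\sum_i\|H_i\|^2\le Cd^7\mathcal E$.

Now let $\tilde X$ be an $i$-neighbor of $X$. Put $\mu=\lambda^X(\tilde x_i)$ and $\chi=\sum_{j\ne i}|\mu_j|$. Then $\chi\le\eta/4$ and $|\mu_i-1|\le\chi$. Direct substitution shows that

$$R_i(\theta)X=R_i(\tilde\theta)\tilde X\qquad\text{when}\qquad\tilde\theta_j=\mu_i\theta_j-\mu_j\ \text{ for all }j\ne i.$$

As $\theta_j$ ranges over $[0,\eta]$, the values of $\tilde\theta_j$ cover $[0,\eta]$ except for a set of length at most $|\mu_j|+\eta\chi$. The set of $\tilde\theta\in\Theta$ that correspond to some $\theta\in\Theta$ thus has relative measure at least $1-\chi/\eta-d\chi\ge1/2$. The corresponding set of $\theta$ has relative measure at least $\mu_i^{-d}/2\ge1/4$.

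For every such pair,

$$|\phi(X)-\phi(\tilde X)|\le|\phi(R_i(\theta)X)-\phi(X)|+|\phi(R_i(\tilde\theta)\tilde X)-\phi(\tilde X)|.$$

We average uniformly over these pairs. By the Cauchy–Schwarz inequality, the two averages are at most $2H_i(X)$ and $2H_i(\tilde X)$. ∎

## E Proof of Theorem 5

Let $H_1,\dots,H_N$ be as in Theorem 4, and define

$$\ell_i(X)=\max_{y\in K}\lambda_i^X(y).$$

We partition $\Omega$ into $\Omega_0,\Omega_1,\dots,\Omega_N$. The set $\Omega_0$ consists of the simplices with $\max_i\ell_i(X)\le4$. Any other simplex belongs to $\Omega_i$, where $i$ is the smallest index that maximizes $\ell_i(X)$.

### E.1 Simplices that are flat or small relative to $K$

Fix $i\in[N]$. Let $y$ be the lexicographically smallest maximizer of $\lambda_i^X$ on $K$. This point is a Borel function of $X$. It depends only on the vertices $(x_j)_{j\ne i}$ and on the side of their hyperplane on which $x_i$ lies.

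We fix these vertices and this side, so that $y$ is fixed. We parametrize $x_i$ in the open half-space by

$$p=(\lambda_j^X(y))_{j\ne i},\qquad \ell=1-\sum_{j\ne i}p_j=\lambda_i^X(y)>0,\qquad x_i=y-\sum_{j\ne i}\frac{p_j}\ell(x_j-y).$$

The vectors $x_j-y$ are linearly independent, and the map $p\mapsto p/\ell$ has Jacobian $\ell^{-d-1}$. Moreover, $v(X)$ is proportional to $1/\ell$. On the set where $x_i\in K$, the conditional density of $\nu$ in the coordinate $p$ is therefore proportional to $\ell^{-6d-1}$.

For $X\in\Omega_i$ and $u\in[0,1]$, define $\Phi_u(X)$ by replacing $p$ with $e^{-u}p$. Then $\ell$ and $x_i$ become

$$\ell_u=1+e^{-u}(\ell-1),\qquad x_i(u)=y+\frac{e^{-u}\ell}{\ell_u}(x_i-y).$$

Since $\ell_u\ge e^{-u}\ell$, the point $x_i(u)$ lies on the segment from $x_i$ to $y$. Hence $\Phi_u(X)\in\Omega$.

The map $\Phi_u$ is injective, and it multiplies $\nu$ locally by the factor $e^{-du}(\ell/\ell_u)^{6d+1}$. On $\Omega_i$ we have $\ell>4$, and hence $\ell_u\ge2$ for $u\le1$. The logarithmic derivative of the factor in $u$ is

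$$-d+(6d+1)(1-1/\ell_u)\ge2d.$$

Changing variables, and then integrating over the other vertices and the two sides, we obtain

$$\|1_{\Omega_i}\,\psi\circ\Phi_u\|\le e^{-du}\|\psi\|\qquad\text{for all }\psi\in L^2(\nu).\tag{10}$$

Next, we divide the motion into steps of length $\sigma=1/(144d^3)$. On $\Omega_i$ we have $p_j\le\ell_j(X)\le\ell$. It follows that

$$\sum_{j\ne i}|p_j|=2\sum_{j\ne i}\max\{p_j,0\}+\ell-1\le3d\ell.$$

Between times $u$ and $u+\sigma$, the vertex moves toward $y$ by the fraction $(1-e^{-\sigma})/\ell_{u+\sigma}$. Therefore,

$$\sum_{j\ne i}\big|\lambda_j^{\Phi_u(X)}(x_i(u+\sigma))\big|=\frac{(1-e^{-\sigma})e^{-u}}{\ell_{u+\sigma}}\sum_{j\ne i}|p_j|\le3d(e^\sigma-1)\le\frac1{24d^2}.$$

Thus $\Phi_{u+\sigma}(X)$ is an $i$-neighbor of $\Phi_u(X)$. Summing Theorem 4 along the motion gives

$$|\phi(X)|\le|\phi(\Phi_1(X))|+4\sum_{k=0}^{1/\sigma}H_i(\Phi_{k\sigma}(X)),\qquad X\in\Omega_i.$$

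We have $\sum_{k\ge0}e^{-dk\sigma}\le Cd^2$, so (10) yields

$$\|1_{\Omega_i}\phi\|\le e^{-d}\|\phi\|+Cd^2\|H_i\|.$$

We square and sum over $i$. Since $2Ne^{-2d}\le1/4$ for $d\ge2$,

$$\sum_{i=1}^N\|1_{\Omega_i}\phi\|^2\le\frac14\|\phi\|^2+Cd^{11}\mathcal E(\phi).\tag{11}$$

### E.2 Simplices that are comparable to $K$

Let $X\in\Omega_0$. Then $K$ is contained in $\{y:\lambda_j^X(y)\le4\text{ for all }j\}$, which is a simplex of volume $(4N-1)^dv(X)$. Hence $r(X)\le d\log(4N)$. The vector $\lambda=\lambda^X(x^*)$ satisfies $\sum_j|\lambda_j|\le8N$, since its entries are at most $4$ and sum to $1$.

For $w\in[1-\beta,1]^N$, let $X^w$ be the simplex with vertices $x^*+w_j(x_j-x^*)\in K$. Put $Z=\sum_j\lambda_j/w_j$. Using $N\le3d/2$, we get

$$|Z-1|\le16N\beta\le\frac1{4d}.$$

The signed volume of $X$ is the sum of the $N$ signed volumes obtained by replacing one vertex with $x^*$. The $j$-th of these is the fraction $\lambda_j$ of the total, and it is multiplied by $\prod_{k\ne j}w_k$ in $X^w$. Hence

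$$v(X^w)=v(X)\,Z\prod_jw_j,\qquad\lambda_j^{X^w}(x^*)=\frac{\lambda_j}{w_jZ}.$$

In particular, $X^w\in\Omega$ and $\sum_j|\lambda_j^{X^w}(x^*)|\le16N$.

For fixed $w$, the map $X\mapsto X^w$ is affine and injective. On $\Omega_0$, it multiplies $\nu$ locally by $Z^{5d}\prod_jw_j^{6d}\ge c$. Therefore,

$$\int_{\Omega_0}\psi(X^w)^2\,\nu(dX)\le C\|\psi\|^2\qquad\text{for all }\psi\in L^2(\nu).\tag{12}$$

We now lower the entries of $w$ from $1$ to $1-\beta$, one entry after another. Each entry is lowered in $12d$ steps of equal ratio. One step moves a vertex toward $x^*$ by a fraction at most $\beta/(6d)$. It produces a neighbor, because

$$16N\cdot\frac{\beta}{6d}\le4\beta\le\frac1{24d^2}.$$

Let $X'$ be the final simplex, with vertices $x^*+(1-\beta)(x_j-x^*)$. Convexity gives $F(X')-f^*\le(1-\beta)(T-f^*)$. We also have $r(X')=r(X)-d\log(1-\beta)\le d\log(5N)$. Hence $X'\in G$ and $\phi(X')=0$.

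Summing Theorem 4 along these steps and applying (12), we obtain

$$\|1_{\Omega_0}\phi\|\le Cd\sum_{i=1}^N\|H_i\|\le Cd^5\sqrt{\mathcal E(\phi)}.$$

Together with (11), this gives $\|\phi\|^2\le\frac14\|\phi\|^2+Cd^{11}\mathcal E(\phi)$, which proves the theorem. ∎

## F Proof of Theorem 6

### F.1 Two auxiliary lemmas

The invertible matrices $M$ with $M\mathbf 1=\mathbf 1$ form a Lie group of dimension $n=dN$. We use their off-diagonal entries as coordinates. For a word $I=(i_1,\dots,i_k)$ with letters in $[N]$, we write

$$M_I(z_1,\dots,z_k)=A_{i_k}(z_k)\cdots A_{i_1}(z_1).$$

**Lemma 9.** *There is a word $I^*$ of length $n$ such that the Jacobian determinant of $M_{I^*}$ is not identically zero.*

*Proof.* Let $E_{ij}=e_i(N^{-1}\mathbf 1-e_j)^\top$. These matrices span the Lie algebra $\{E:E\mathbf 1=0\}$, and $A_i(e^{-u})=\exp(u\frac NdE_{ii})$. The product $E_{ij}E_{kl}$ equals $N^{-1}E_{il}$ if $j\ne k$, and $-\frac dNE_{il}$ if $j=k$. For $i\ne j$, this gives

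$$[E_{ii},E_{jj}]=\frac1N(E_{ij}-E_{ji}),\qquad[E_{ii},E_{ij}-E_{ji}]=-\frac dN(E_{ij}+E_{ji})-\frac2NE_{ii}.$$

Hence the vector fields $M\mapsto E_{ii}M$ and their brackets span every tangent space.

We now follow Krener (1974). Suppose that a word of length $k<n$ gives a map of rank $k$ at some point with positive coordinates. A small neighborhood of that point is mapped onto a $k$-dimensional submanifold. The $N$ vector fields cannot all be tangent to this submanifold everywhere, since their brackets would then be tangent as well. Choose a field that is not tangent at some point, and append its index to the word. The new map has rank $k+1$ at a point with positive coordinates and $z_{k+1}=1$. Induction from the empty word proves the lemma. ∎

**Lemma 10.** *Let $J$ be a non-zero polynomial in $k$ variables, with integer coefficients and degree at most $n$ in each variable. Then $\int_{[-2,2]^k}|J|^{-1/(2n)}\le6^k$.*

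*Proof.* For every complex $\alpha$, we have $\int_{-2}^2|z-\alpha|^{-1/2}dz\le4\sqrt2\le6$. Let $g$ be a polynomial in one variable, of degree at most $n$ and with leading coefficient $a\ne0$. Factoring $g$ and applying Hölder's inequality gives

$$\int_{-2}^2|g(z)|^{-1/(2n)}dz\le6|a|^{-1/(2n)}.$$

We apply this to $J$ as a polynomial in its last variable. Its leading coefficient is a non-zero integer polynomial in the other variables, so it vanishes only on a null set. The claim follows by induction on $k$, since a non-zero integer has absolute value at least one. ∎

### F.2 The density bound

Let $I$ be the word of accepted indices in the first $t_0$ steps. Each step independently proposes a contraction of any prescribed vertex with probability at least $1/(16N)\ge1/(24d)$. Such a proposal is always accepted.

We match the letters of $I^*$ greedily against these proposals. The probability that $I$ does not contain $I^*$ as a subsequence is then at most

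$$\Pr\big(\mathrm{Bin}(t_0,1/(24d))<n\big)\le e^{-s}.$$

The last inequality is the Chernoff bound, since the mean is at least $8s$ and $n\le3s/2$.

For each word $I$ of length $k\le t_0$ that contains $I^*$, fix $n$ positions that spell $I^*$. The entries of $d^kM_I$ are integer polynomials of degree at most one in each variable. Let $J_I$ be the Jacobian determinant of its off-diagonal entries with respect to the $n$ selected variables. This is an integer polynomial of degree at most $n$ in each of the $k$ variables. It is non-zero by Lemma 9, as we see by setting the unselected variables to $1$.

Define

$$u_0=\exp\big(-2n(s+t_0\log(12\gamma))\big).$$

Let $\mathcal A$ be the event that $I$ contains $I^*$ and that $|J_I|\ge u_0$ at the accepted coefficients.

We condition on the sequence of proposed indices. By (2) and (3), the coefficients remain independent, with densities supported in $[-2,2]$ and bounded by $\gamma$. We do not condition on the acceptances. Instead, we take a union bound over the at most $2^{t_0}$ possible sets of accepted steps.

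For each fixed set whose word contains $I^*$, Lemma 10 and Markov's inequality give

$$\Pr(|J_I|<u_0)\le(6\gamma)^{t_0}u_0^{1/(2n)}.$$

Consequently,

$$\Pr(\mathcal A^c)\le e^{-s}+(12\gamma)^{t_0}u_0^{1/(2n)}=2e^{-s}.$$

It remains to bound the density. On the event that a given set of steps is the accepted set, $X_{t_0}=M_IX_0$. The map from the off-diagonal entries of $M$ to $MX_0$ has Jacobian $(d!\,v(X_0))^N\ge v(X_0)^N$. Fix the unselected coefficients. Wherever $|J_I|\ge u_0$, the map from the selected coefficients to $M_IX_0$ thus has Jacobian of absolute value at least $u_0d^{-nt_0}v(X_0)^N$.

The components of this map have degree at most $n$. By Bézout's theorem, each point has at most $n^n$ preimages with non-zero Jacobian. We apply the area formula, integrate the unselected coefficients over $[-2,2]$, and sum over the sets of accepted steps. This gives

$$\Pr(\mathcal A,\ X_{t_0}\in S)\le\frac{(8\gamma)^{t_0}\,n^n\,d^{\,nt_0}}{u_0}\cdot\frac{|S|}{v(X_0)^N}\le e^{CdW+Nr(X_0)}\frac{|S|}{|K|^N},$$

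where we used $nt_0\log d\le CdW$.

Finally, $r(X_{t_0})\le r(X_0)+t_0$ always holds, so we may restrict $S$ to simplices satisfying this bound. For such $S$, (4) gives

$$\frac{|S|}{|K|^N}\le e^{5d(r(X_0)+t_0)}\,\nu(S).$$

Since $N+5d\le7d$ and $t_0\le CW$, the theorem follows. ∎
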